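# Multicommodity Flows Over Time: Lower Bounds for Paths, Stars, and Series-Parallel Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall, Hippler, and Skutella proved that the fractional multicommodity flow over time problem is NP-hard on series-parallel networks and, by a different construction, for two commodities. They also solved it by linear programming on networks with uniform path-lengths, which include trees, and greedily on in-trees and out-trees when flow may be stored. We establish limits on improving these results.

First, imposing both restrictions of their hardness theorems does not help. With transit times encoded in binary, the problem is PSPACE-hard for two commodities on a path of six nodes with parallel unit-capacity arcs, with or without storage. Second, if the number of commodities is unbounded, every rational polytope is affinely isomorphic to the set of time-discrete solutions of an instance on a directed path without storage. The same holds for a star with time horizon 3, with or without storage. These cases are therefore as hard as general linear programming. Third, under the Orthogonal Vectors hypothesis, their method for one commodity with several sources is optimal up to subpolynomial factors on sparse networks with uniform path-lengths.

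**Keywords:** flow over time, dynamic flow, series-parallel network, linear programming, complexity, lower bound

## 1 Introduction

Static multicommodity flows are easy to compute in simple networks. In a tree, one only has to add up the demands crossing each arc. In a series-parallel digraph, a single-commodity flow computation suffices [14]. Once flow needs time to travel, however, one must also decide when each commodity uses each arc. We show that these scheduling decisions can encode very general problems, even if the network has almost no structure.

**The Model.** In a *flow over time*, a notion due to Ford and Fulkerson [9], every arc has a transit time and a capacity that bounds the rate of inflow. Each commodity must send its demand from its source to its sink within a common time horizon $T$. The model has two variants, depending on whether flow may be stored at intermediate nodes. Section 2 contains the definitions.

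**Results from the Literature.** For integral data, the multicommodity flow over time problem can be solved in pseudo-polynomial time as a linear program on the time-expanded network. Fleischer and Skutella [8] give an FPTAS for minimizing $T$ when storage is allowed.

Our starting point is the work of Hall, Hippler, and Skutella [10]. They prove NP-hardness for series-parallel networks, using an unbounded number of commodities. They also prove it for two commodities, using networks that are not series-parallel. On the positive side, they treat two classes of networks with $n$ nodes and $m$ arcs.

- A network has *uniform path-lengths* if its transit times are differences of node potentials. Every tree has this property. Here $O(n)$ time layers suffice, which leads to a static multicommodity flow problem with $O(nm)$ arcs.
- If all out-degrees or all in-degrees are at most one, and storage is allowed, a greedy algorithm is optimal.

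For one commodity with costs, Klinz and Woeginger [13] prove NP-hardness on series-parallel networks, and Kamiyama [12] proves PP-hardness on a fixed graph. There are no costs in the present paper.

In the static setting, Itai [11] reduces linear programming to two-commodity flows in general digraphs. Ding, Kyng, and Zhang [5] give such a reduction of nearly linear size. De Loera and Onn [4] show that every rational polytope is a three-way transportation polytope with three layers.

**Contribution of this Paper.** The two hardness proofs in [10] leave open the case of two commodities in a series-parallel network. In Section 5 we show that this case is PSPACE-hard, with or without storage. The network is a path of six nodes with parallel arcs of capacity one, and each commodity has one source and one sink. In particular, the problem is not in NP unless NP = PSPACE. The number of arcs grows with the input, and transit times are encoded in binary. We do not determine whether this case belongs to PSPACE.

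In Section 3 we ask how far the greedy algorithm of [10] can be extended within the class of trees. Two small extensions already lead to general linear programming. One is to prohibit storage, even on a directed path with unit capacities and unit transit times. The other is to admit a single node with large in-degree and large out-degree, even with $T=3$. Both reductions have nearly linear size and preserve the whole solution set. As a by-product, bufferless packet routing with a common deadline is NP-complete on a directed path.

In Section 4 we consider one commodity with several sources in networks with uniform path-lengths. For polynomially bounded integral data, the static network of [10] and the maximum flow algorithm of [3] give running time $(nm)^{1+o(1)}$. Under the Orthogonal Vectors hypothesis, the exponent cannot be lowered, even with a single sink. Table 1 summarizes the results.

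**Table 1.** Results of [10] and of this paper. They hold with and without storage unless stated otherwise.

| Setting | Known from [10] | This paper |
|---|---|---|
| series-parallel, two commodities | NP-hard under either restriction alone | PSPACE-hard on six nodes with parallel arcs |
| directed path | greedy with storage, LP without | as hard as LP without storage |
| star | LP | as hard as LP for $T=3$ |
| uniform path-lengths, one commodity, several sources | static flow with $O(nm)$ arcs | no $O((nm)^{1-\varepsilon})$ algorithm under the Orthogonal Vectors hypothesis |

## 2 Preliminaries

A network is a digraph $G=(V,E)$, possibly with parallel arcs, with capacities $u_e>0$ and transit times $\tau_e\ge0$. We write $\delta^+(v)$ and $\delta^-(v)$ for the arcs leaving and entering $v$. Except in Section 4, every commodity $i$ has one source $s_i$ and one sink $t_i$.

**Flows Over Time.** A flow over time with horizon $T$ consists of measurable rates $f_{e,i}:\mathbb R\to\mathbb R_{\ge0}$ that vanish outside $[0,T-\tau_e)$ and satisfy $f_e:=\sum_i f_{e,i}\le u_e$. Statements about rates are meant almost everywhere. The *excess* of commodity $i$ at node $v$ is

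$$\mathrm{ex}_{v,i}(\theta):=\int_0^\theta\Big(\sum_{e\in\delta^-(v)}f_{e,i}(\xi-\tau_e)-\sum_{e\in\delta^+(v)}f_{e,i}(\xi)\Big)\,d\xi .$$

We require $\mathrm{ex}_{v,i}(\theta)\ge0$ for all $\theta\in[0,T]$ and $v\ne s_i$, and $\mathrm{ex}_{v,i}(T)=0$ for $v\notin\{s_i,t_i\}$. In the model *without storage*, the excess at $v\notin\{s_i,t_i\}$ must vanish at all times. The *value* of commodity $i$ is $\mathrm{ex}_{t_i,i}(T)$. We put $\mathrm{ex}_v:=\sum_i\mathrm{ex}_{v,i}$. All our networks are acyclic, so commodity $i$ only uses arcs on $s_i$-$t_i$-paths.

**Problem Definition.** The *multicommodity flow over time problem* asks whether there is a flow with horizon $T$ in which each commodity $i$ has a prescribed value $d_i$, its demand. Such a flow is a *solution*. The *maximum* version has no demands and maximizes the sum of the values.

**Discrete Solutions.** Suppose that $T$ and all transit times are integers. A solution is *discrete* if all its rates are constant on each interval $[j,j+1)$, $j\in\mathbb Z$. Averaging the rates over these intervals turns any solution into a discrete one, in either model. Indeed, capacities remain satisfied, and each excess keeps its values at integer times and is interpolated linearly between them.

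The discrete solutions form a polytope, which we call the *solution polytope*. It is nonempty exactly if the instance has a solution.

A polytope $P$ *represents* a polytope $Q$ if the projection onto some of its coordinates maps $P$ bijectively onto $Q$. This relation is transitive.

## 3 Universality of Paths and Stars

Consider a polytope

$$Q=\{y\in[0,1]^r \mid Ay=b\},$$

where $A$ has no zero row and all entries of $A$ and $b$ are integers of absolute value less than $2^L$, with $L\ge 1$. Every rational polytope is affinely isomorphic to one of this form, by translating, scaling, and adding scaled slack variables. Let $N:=(r+\mathrm{nnz}(A))L$, where $\mathrm{nnz}(A)$ is the number of nonzero entries of $A$.

**Theorem 1.** *For each of the following two classes, one can construct in time $N\log^{O(1)}N$ an instance whose solution polytope represents $Q$. It has $O(N)$ nodes and commodities, rational demands, and the same capacity on all arcs.*

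*(a) The network is a directed path with unit transit times, and storage is prohibited.*

*(b) The network is an oriented star with transit times in $\{0,1,2\}$, the horizon is $T=3$, and storage may be either allowed or prohibited.*

Dividing all capacities and demands by the common capacity gives unit capacities and merely scales the solution polytope. By the theorem, an exact algorithm for either class with running time $O(\mathrm{size}^{\gamma})$, $\gamma\ge1$, decides whether $Q\neq\emptyset$ in time $N^\gamma\log^{O(1)}N$.

The proof exchanges the roles of the ingredients of a static multicommodity flow. Its commodities become time slots, and its arcs become commodities.

### 3.1 The Splitting Gadget

A *splitting instance* consists of an acyclic digraph $D$, integers $q,U\ge1$, and numbers $p^+_{v,j},p^-_{v,j}\ge0$ for the nodes $v$ of $D$ and $j=0,\dots,q-1$. For all $j$ and $v$, these satisfy

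$$\sum_v p^+_{v,j}=\sum_v p^-_{v,j}=U,\qquad \sum_j\big(p^+_{v,j}-p^-_{v,j}\big)=|\delta^+(v)|-|\delta^-(v)|. \tag{1}$$

Its *splitting polytope* consists of all $x\ge0$ such that, for all arcs $e$, nodes $v$, and indices $j$,

$$\sum_j x_{e,j}=1,\qquad \sum_{e\in\delta^+(v)}x_{e,j}-\sum_{e\in\delta^-(v)}x_{e,j}=p^+_{v,j}-p^-_{v,j}. \tag{2}$$

The instance is *bipartite* if the nodes are partitioned into $V^+$ and $V^-$, all arcs lead from $V^+$ to $V^-$, $p^-$ vanishes on $V^+$, and $p^+$ vanishes on $V^-$. In this case we drop the superscripts and call $(p_{v,j})_j$ the *profile* of $v$. The second condition in (2) then says that the vectors $x_e$ of the arcs incident to $v$ add up to its profile.

A *literal* is a variable $y\in[0,1]$ or its negation $1-y$. A *literal system* is a list of equations, each stating that a sum of $\ell\ge1$ literals equals a rational number $\beta\in[0,\ell]$. Literals may be repeated, and every variable must occur.

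The following lemma is a sparse form of the theorem of De Loera and Onn [4]. It is also related to the hardness of timetabling with three periods [6]. We include a short proof to obtain the size bound.

**Lemma 1.** *The solution set of a literal system with $H$ literals in total is represented by the splitting polytope of a bipartite instance with $q=3$, $U=2H$, and $6H$ arcs. If all right-hand sides are integers, so are all profiles.*

*Proof.* For each equation, add the equivalent equation in which all literals are negated and $\beta$ is replaced by $\ell-\beta$. Every variable now occurs equally often with and without negation.

Let $V^+$ be the set of the $2H$ occurrences, each with profile $(1,1,1)$. The set $V^-$ contains two kinds of nodes.

- Every equation is a node with profile $(0,\beta,\ell-\beta)$, adjacent to its $\ell$ occurrences.
- The occurrences of each variable are arranged in a cyclic order in which the negated and unnegated ones alternate. In each gap of this order we place a *connector*, adjacent to the two neighboring occurrences. Along the cycle, the connector profiles alternate between $(1,1,0)$ and $(1,0,1)$.

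The entries of each profile sum to the degree of the node. The connector profiles add up to $(2H,H,H)$, and the equation profiles add up to $(0,H,H)$. Hence (1) holds.

Every occurrence has one neighbor of each connector type and one equation neighbor. The zero entries in their profiles, together with its own profile $(1,1,1)$, force its three arcs to carry

$$(z,1-z,0),\qquad(1-z,0,z),\qquad(0,z,1-z)$$

for some $z\in[0,1]$. Every such $z$ satisfies the constraints at the occurrence.

The constraints at a connector say exactly that the values $z$ of its two neighbors sum to one. Thus the unnegated occurrences of a variable share a value $y$, and the negated ones have value $1-y$. The constraints at an equation node say exactly that the equation holds. Projecting onto one coordinate $z$ of an unnegated occurrence of each variable gives the required bijection. $\square$

### 3.2 Directed Paths without Intermediate Storage

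We turn the arcs of $D$ into intervals, an idea used by Marx [15] for precoloring extension. Auxiliary commodities are confined to prescribed times by the length of their paths, as in the traffic light gadget of [10].

**Lemma 2.** *Consider a splitting instance with $h-1$ nodes. Its splitting polytope is represented by the solution polytope of an instance without storage on a directed path with $O(h+q)$ nodes, unit transit times, and capacity $U$ on every arc.*

*Proof.* Number the nodes of $D$ as $1,\dots,h-1$ in topological order, and set $T:=h+q$. The nodes of the path are the integers from $-(h+q-2)$ to $2h+q-2$, and its arcs are the pairs $(v,v+1)$. The arcs between $0$ and $h$ are called *core arcs*.

*Slot $j$* of arc $(v,v+1)$ is the interval $[v+j,v+j+1)$ of entering times. Without storage, flow keeps its slot along the path. A commodity from $v$ to $w$ can therefore use exactly the slots $j$ with

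$$-v\le j\le T-1-w. \tag{3}$$

A discrete solution is the same as a distribution of each demand among these slots such that every arc carries at most $U$ units per slot.

We introduce the following commodities, omitting those of demand zero.

| Commodity | Source | Sink | Demand |
|---|---|---|---|
| arc $e=(v,w)$ of $D$ | $v$ | $w$ | $1$ |
| feeder $(v,j)$, for $1\le v<h$, $0\le j<q$ | $-j$ | $v$ | $p^+_{v,j}$ |
| drain $(v,j)$, for $1\le v<h$, $0\le j<q$ | $v$ | $T-1-j$ | $p^-_{v,j}$ |
| blocker $j$, for $-h<j<0$ or $q\le j\le T-2$ | $-j$ | $T-1-j$ | $U$ |

Consider a discrete solution. By (3), blocker $j$ fills slot $j$ on all its arcs. A core arc $(v,v+1)$ has the slots $-v,\dots,T-2-v$. For each such slot $j$ outside $\{0,\dots,q-1\}$, blocker $j$ exists and traverses this arc. All commodities other than blockers use a core arc, so they are confined to the slots $0,\dots,q-1$.

Every feeder traverses $(0,1)$. The feeders with index $j$ have total demand $U$ and cannot use a slot below $j$. By downward induction on $j$, they fill slot $j$ of this arc and use no other slot. Similarly, every drain traverses $(h-1,h)$, and those with index $j$ cannot use a slot above $j$. By upward induction, they use only slot $j$.

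The solution is thus determined by the amounts $x_{e,j}$ that the arc commodities send in the slots $0,\dots,q-1$. The total demand crossing $(0,1)$ is $qU$. By (1), the same amount of demand starts and ends at each of the nodes $1,\dots,h-1$. Hence every core arc carries exactly $U$ units in each of these $q$ slots. Comparing slot $j$ on the arcs $(v-1,v)$ and $(v,v+1)$ yields (2).

Conversely, let $x\ge 0$ satisfy (2). Distribute the arc commodities according to $x$, and send every other commodity in the slot given by its index. This is compatible with (3). For $0\le j<q$, slot $j$ carries $U$ units on $(0,1)$, and hence on every core arc by (2). Outside the core it carries only feeders or only drains of index $j$, which amount to at most $U$ units. Every other slot carries at most one blocker. We have obtained a solution. $\square$

### 3.3 Stars with and without Intermediate Storage

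**Lemma 3.** *The splitting polytope of a bipartite instance with $q=3$ is represented by the solution polytope of an instance on a star with $4(|V^+|+|V^-|)$ leaves, capacities $U$, transit times in $\{0,1,2\}$, and $T=3$. This holds with and without storage.*

*Proof.* Let $c$ be the center. Every $v\in V^+$ becomes a leaf with an arc $(v,c)$, and every $w\in V^-$ becomes a leaf with an arc $(c,w)$. These arcs have transit time zero. Every arc $(v,w)$ of $D$ becomes a commodity from $v$ to $w$ of demand one. For $j=0,1,2$ we add *fillers* of index $j$.

- For $v\in V^+$, add a leaf $v_j$, an arc $(c,v_j)$ of transit time $2-j$, and an outgoing filler from $v$ to $v_j$ of demand $U-p_{v,j}$.
- For $w\in V^-$, add a leaf $w_j$, an arc $(w_j,c)$ of transit time $j$, and an incoming filler from $w_j$ to $w$ of demand $U-p_{w,j}$.

By (1), these demands are nonnegative. Moreover, each arc $(v,c)$ with $v\in V^+$ and each arc $(c,w)$ with $w\in V^-$ must carry $3U$ units. These arcs are therefore saturated throughout $[0,3)$.

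Consider a discrete solution, with storage allowed. The incoming fillers of index $j$ have total demand $(|V^-|-1)U$ and cannot reach $c$ before time $j$. The outgoing fillers of index $j$ have total demand $(|V^+|-1)U$ and must leave $c$ by time $j+1$. Hence, for $\theta\in\{1,2,3\}$,

$$\text{flow into $c$ by time }\theta\ \le\ (|V^+|+|V^-|-1)\,U\theta\ \le\ \text{flow out of $c$ by time }\theta .$$

Since $\mathrm{ex}_c(\theta)\ge0$, equality holds throughout. So no commodity has excess at $c$ at an integer time. Equality also shows that by time $\theta$ all incoming fillers of index less than $\theta$ have arrived, and no outgoing filler of index at least $\theta$ has left. Thus every filler of index $j$ passes $c$ during $[j,j+1)$.

Let $x_{e,j}$ be the amount of commodity $e$ that passes $c$ during $[j,j+1)$. These numbers determine the solution, and saturation of the arcs $(v,c)$ and $(c,w)$ gives (2).

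Conversely, let $x\ge0$ satisfy (2). During $[j,j+1)$, let the amounts $x_{e,j}$ and the fillers of index $j$ pass $c$ at constant rates. This is a discrete solution without storage. $\square$

*Proof of Theorem 1.* We transform $Ay=b$ into a literal system. Put $y_{i,0}:=y_i$. For $l=1,\dots,L$, introduce a variable $y_{i,l}$ and the equation

$$y_{i,l}+y_{i,l}+(1-y_{i,l-1})=1. \tag{4}$$

These equations force $y_{i,l}=2^{-l}y_i$. Divide each row of $Ay=b$ by $2^L$ and expand its coefficients in binary. The left-hand side becomes a signed sum of variables $y_{i,l}$. Replace each term $-y_{i,l}$ by $1-y_{i,l}$ and adjust the right-hand side.

If a right-hand side falls outside the permitted range $[0,\ell]$, then $Q$ is empty. In that case we replace the equation by the two equations $y_1=0$ and $y_1=1$.

The resulting literal system has $O(N)$ literals, and its solution set represents $Q$. Now apply Lemma 1, followed by Lemma 2 or Lemma 3. All numbers in the resulting instance have $O(\log N)$ bits, except for a constant number per row of $A$, which have $O(L+\log N)$ bits. The instance can therefore be written down within the stated time. $\square$

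Starting from the equation $y_{1,0}=1$ and the equations (4) for $i=1$, the three lemmas give the following.

**Corollary 1.** *For every $L\ge1$, both classes in Theorem 1 contain an instance with $O(L)$ nodes and integral data bounded by $O(L)$ that has exactly one discrete solution. One of the rates in this solution is $2^{-L}$.*

We also obtain a result on *direct routing* [1]. Here a packet may wait at its source, but must then traverse one arc per step until it arrives. Each arc carries at most one packet per step.

**Corollary 2.** *On a directed path, it is NP-complete to decide whether given packets, all available at time zero, can be routed directly within a common deadline.*

*Proof.* The starting times form a certificate. For hardness we use the following problem, which Vygen [18] proved NP-complete. We are given an acyclic digraph $D$ and pairs $(s_j,t_j)$, $0\le j<q$, such that adding all arcs $(t_j,s_j)$ makes in-degree and out-degree equal at every node. The question is whether $D$ has arc-disjoint $s_j$-$t_j$-paths.

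Such paths use every arc, since the unused arcs form a balanced acyclic digraph. Set $U=1$ and $p^+_{s_j,j}=p^-_{t_j,j}=1$, with all other entries zero. The path systems are then exactly the integral points of the splitting polytope. In the instance of Lemma 2 all capacities and demands equal one, and these points correspond to the direct routings with deadline $T$. $\square$

## 4 One Commodity in Networks with Uniform Path-Lengths

In this section there is one commodity with several sources, each of which must send a prescribed supply to a common sink.

The *Orthogonal Vectors problem* asks whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, with one vector from each set. The *Orthogonal Vectors hypothesis* states that for every $\varepsilon>0$ there is a constant $C$ such that the case $d=\lceil C\log N\rceil$ cannot be solved in time $O(N^{2-\varepsilon})$. It follows from the Strong Exponential Time Hypothesis [19].

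**Theorem 2.** *Assume the Orthogonal Vectors hypothesis and let $0<\varepsilon<1$. Then feasibility for one commodity with several sources and one sink cannot be decided in time $O((nm)^{1-\varepsilon})$. This holds with and without storage, even for acyclic networks with uniform path-lengths and $m=O(n\log n)$ in which capacities, transit times, supplies, and $T$ are integers at most $n$.*

*Proof.* We add transit times to the usual three-layer graph for this problem; see, e.g., [17]. Let the vectors be $a_0,\dots,a_{N-1}$ and $b_1,\dots,b_N$. There are sources $s_0,\dots,s_{N-1}$ of supply $N$ each, coordinate nodes $c_1,\dots,c_d$, nodes $w_1,\dots,w_N$, and a sink $t$. The arcs are:

- $(s_i,c_l)$ if $a_i[l]=1$, with capacity $N$ and transit time $i$;
- $(c_l,w_j)$ if $b_j[l]=1$, with capacity $1$ and transit time $0$;
- $(w_j,t)$ for all $j$, with capacity $1$ and transit time $0$.

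Giving $s_i$ potential $-i$ and all other nodes potential zero shows that path-lengths are uniform. We set $T:=N$ and claim that the instance is feasible exactly if there is no orthogonal pair.

Suppose there is no such pair. During $[0,1)$, let each $s_i$ send one unit to each $w_j$ through a common coordinate of $a_i$ and $b_j$. This flow uses the unit-capacity arcs during $[i,i+1)$, so we get a solution without storage.

Conversely, consider a solution with storage. All $N^2$ units must pass the $N$ arcs entering $t$, so these arcs are saturated throughout $[0,N)$. By time $i$, therefore, $iN$ units have reached $t$. Only $s_0,\dots,s_{i-1}$ can have delivered flow to the coordinate nodes by then, and their total supply is $iN$. Thus at time $i$ all their flow has reached $t$, and nothing is stored at any $c_l$ or $w_j$.

During $[i,i+1)$, only the nodes $c_l$ with $a_i[l]=1$ receive flow. Every $w_j$ forwards one unit in this interval, so it is adjacent to one of them. Hence $a_i$ is orthogonal to no $b_j$.

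For $d=O(\log N)$ we have $nm=O(N^2\log N)$, so $(nm)^{1-\varepsilon}=O(N^{2-\varepsilon})$. The theorem follows. $\square$

The same lower bound applies to transshipments over time in general networks. See [16] for algorithms in that setting.

## 5 PSPACE-Hardness for Two Commodities in Series-Parallel Networks

**Theorem 3.** *With transit times, demands, and horizon encoded in binary, the multicommodity flow over time problem is PSPACE-hard for two commodities, each with one source and one sink, on a directed path of six nodes with parallel unit-capacity arcs. This holds with and without storage, and also for the maximum multicommodity flow over time problem.*

In the reduction, an early commodity is followed by a late one. Together they saturate the middle of the network, which rules out storage there while one commodity replaces the other. The remaining freedom lies in how this replacement happens on the individual arcs. We show that it amounts to choosing a fractional perfect matching in an exponentially large graph.

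### 5.1 Matchings with Prescribed Shifts

An instance of SHIFT MATCHING consists of a positive integer $M$ and sets of integers

$$X\subseteq[0,M),\qquad Y\subseteq[3M,4M),\qquad A\subseteq(2M,4M)$$

with $|X|=|Y|$. The set $A$ is listed explicitly. The sets $X$ and $Y$ are given as lists of disjoint intervals $[l,r)$ with integer endpoints. The question is whether there is a bijection $\varphi:X\to Y$ with $\varphi(x)-x\in A$ for all $x$.

**Lemma 4.** *SHIFT MATCHING is PSPACE-hard.*

*Proof.* A *bounded one-counter automaton* has locations $0,\dots,h-1$, a bound $B$, and transitions $(\ell,\delta,\ell')$ with integers $|\delta|\le B$. Numbers are encoded in binary. A configuration is a pair $(\ell,c)$ with $c\in\{0,\dots,B\}$. A transition $(\ell,\delta,\ell')$ leads from $(\ell,c)$ to $(\ell',c+\delta)$, provided that the latter is a configuration.

Fearnley and Jurdziński [7] prove that it is PSPACE-complete to decide whether a target configuration is reachable from a start configuration. Their automata also have guards $g_1\le c\le g_2$. Such a guard can be replaced by the four updates $-g_1$, $g_1$, $B-g_2$, $g_2-B$, using new intermediate locations. We may assume that start and target differ.

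We use the standard reduction from reachability to perfect matching [2]. Add an idle transition $(\ell,0,\ell)$ at every location. Put $K:=2B+1$ and $M:=h^2K$, and define

$$x(\ell,c):=\ell K+c,\qquad y(\ell,c):=3M+\ell hK+c .$$

Let $X$ consist of the numbers $x(\ell,c)$ for all configurations but the target. Let $Y$ consist of the numbers $y(\ell,c)$ for all configurations but the start. Each of these sets is a union of at most $h+1$ intervals. Finally, let

$$A:=\{3M+(\ell'h-\ell)K+\delta \mid (\ell,\delta,\ell')\text{ is a transition}\}.$$

All three sets lie in the required ranges. We have

$$y(\ell',c')-x(\ell,c)=3M+(\ell'h-\ell)K+(c'-c).$$

Since $|c'-c|\le B$, the residue of this number modulo $K$ determines $c'-c$. The number then determines $\ell'h-\ell$, and hence $\ell$ and $\ell'$. It therefore belongs to $A$ exactly if a transition leads from $(\ell,c)$ to $(\ell',c')$.

If the target is reachable, take a run without repeated configurations. Map each of its configurations except the last to its successor, and every configuration off the run to itself. This defines $\varphi$.

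Conversely, $\varphi$ induces an injective successor map that follows transitions. It is defined everywhere except at the target and never takes the start as a value. Iterating it from the start cannot repeat a configuration, so it reaches the target. $\square$

### 5.2 The Network

Given an instance of SHIFT MATCHING, put $\Lambda:=8M$ and $T:=5\Lambda$. We introduce one *track* for each interval of $X$, each interval of $Y$, and each element of $A$. Let $W$ be the number of tracks. Track $j$ has three parameters, all in $[0,\Lambda)$.

| Track $j$ | $\lambda_j$ | $\sigma_j$ | $\mu_j$ |
|---|---|---|---|
| interval $[l,r)$ of $X$ | $l$ | $0$ | $r$ |
| interval $[l,r)$ of $Y$ | $r$ | $0$ | $l$ |
| shift $a\in A$ | $4M$ | $a$ | $4M+a$ |

The nodes are $v_0,\dots,v_5$. For $p=0,\dots,4$, the bundle $E_p$ contains one unit-capacity arc $e_{p,j}$ from $v_p$ to $v_{p+1}$ for every track $j$. The transit times on track $j$ are

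$$v_0\xrightarrow{\ 2\Lambda\ }v_1\xrightarrow{\ \lambda_j\ }v_2\xrightarrow{\ \sigma_j\ }v_3\xrightarrow{\ \Lambda-\mu_j\ }v_4\xrightarrow{\ 2\Lambda\ }v_5 .$$

The *early* commodity goes from $v_1$ to $v_5$, and the *late* commodity goes from $v_0$ to $v_4$. Both have demand $2W\Lambda$.

Let $L_j:=\lambda_j+\sigma_j+\Lambda-\mu_j$ be the length of track $j$ between $v_1$ and $v_4$. Then $|L_j-\Lambda|\le M$ and

$$\sum_j L_j=W\Lambda-|X|+|Y|=W\Lambda. \tag{5}$$

We write $\chi_X$ for the indicator function of $\bigcup_{x\in X}[x,x+1)$ and define $\chi_Y$ in the same way.

**Lemma 5.** *If the bijection $\varphi$ exists, both demands can be satisfied without storage.*

*Proof.* We first fix the sum $g$ of the two commodities on $E_1\cup E_2\cup E_3$. It leaves $v_1$ on track $j$ at rate one during $[0,T-L_j)$ and follows this track to $v_4$ without waiting. By (5), its value is $4W\Lambda$. Since $\lambda_j+\sigma_j<\Lambda$ and $T-L_j\ge3\Lambda$, it enters every arc of these three bundles at rate one throughout $[2\Lambda,3\Lambda)$.

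Put $\kappa_j:=r$ if track $j$ belongs to an interval $[l,r)$, and $\kappa_j:=4M$ if it belongs to a shift. We declare the following parts of $g$ to be late:

1. for every track $j$, the flow entering $e_{1,j}$ from time $2\Lambda$ on, the flow entering $e_{2,j}$ from time $2\Lambda+\kappa_j$ on, and the flow entering $e_{3,j}$ from time $2\Lambda+\mu_j$ on;
2. for every $x\in X$, the flow entering $e_{2,a}$ during $[2\Lambda+x,2\Lambda+x+1)$, where $a=\varphi(x)-x$.

These parts are disjoint because $x+1\le M<\kappa_a$. The rest of $g$ is early.

We check conservation of the late flow at time $2\Lambda+\xi$. At $v_2$, part 1 is balanced on all tracks except those of $X$. On the track of an interval $[l,r)$ of $X$, inflow exceeds outflow by one for $\xi\in[l,r)$ and equals it otherwise. The total surplus is $\chi_X(\xi)$, and part 2 removes exactly this amount.

At $v_3$, part 1 is balanced on all tracks except those of $Y$. These cause a total deficit of $\chi_Y(\xi)$. Part 2 supplies exactly this amount, since $\varphi$ is a bijection. So the late flow is conserved at $v_2$ and $v_3$. Since $g$ is conserved, so is the early flow.

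The late flow on $e_{1,j}$ starts at time $2\Lambda$ and can be delivered through $e_{0,j}$ without waiting. Its value is $\sum_j(3\Lambda-L_j)=2W\Lambda$. The early flow thus has value $2W\Lambda$ as well. It reaches $v_4$ before time $3\Lambda$ and continues on its track to $v_5$, where it arrives before $T$. $\square$

**Lemma 6.** *Suppose there is a flow with horizon $T$, possibly with storage, in which the values of the two commodities sum to at least $4W\Lambda$. Then the bijection $\varphi$ exists.*

*Proof.* Let $f$ be such a flow and $F$ the sum of the two values.

*Saturation.* We use the cut argument of Ford and Fulkerson [9]. For $\theta\in[\Lambda,3\Lambda]$, put

$$(\alpha_1,\alpha_2,\alpha_3,\alpha_4):=(0,\theta,\theta+\Lambda,T).$$

Consecutive entries differ by at least $\Lambda$, which bounds all transit times in $E_1\cup E_2\cup E_3$. Both commodities pass through all three of these bundles. Therefore

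$$F+\mathrm{ex}_{v_2}(\alpha_2)+\mathrm{ex}_{v_3}(\alpha_3)=\sum_{p=1}^3\sum_{e\in E_p}\int_{\alpha_p}^{\alpha_{p+1}-\tau_e}f_e(\xi)\,d\xi\ \le\ WT-\sum_jL_j=4W\Lambda .$$

To see the first equality, note that the inner sum is the amount that has left $E_p$ by time $\alpha_{p+1}$ minus the amount that has entered it by time $\alpha_p$.

It follows that $F=4W\Lambda$, that both excesses vanish, and that all integrands equal one. Letting $\theta$ vary gives (i) below. The choices $\theta=3\Lambda$ and $\theta=\Lambda$ give (ii) and (iii).

(i) No flow is stored at $v_2$ or $v_3$ during $[2\Lambda,3\Lambda]$.

(ii) Arc $e_{1,j}$ is entered at rate one during $[0,3\Lambda-\lambda_j)$.

(iii) Arc $e_{3,j}$ is entered at rate one during $[2\Lambda,4\Lambda+\mu_j)$.

*Separating the commodities.* Late flow cannot reach $v_1$ before time $2\Lambda$. By (ii), $2W\Lambda$ units enter $E_1$ before this time, and all of them are early.

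Early flow must reach $v_4$ before time $3\Lambda$. So the flow entering $e_{3,j}$ during $[2\Lambda+\mu_j,4\Lambda+\mu_j)$ is late. By (iii), it amounts to $2W\Lambda$ units over all tracks.

Since $F=4W\Lambda$, these two amounts are the entire values of the commodities. Hence all flow entering $E_1$ after time $2\Lambda$ is late, and no late flow enters $e_{3,j}$ before time $2\Lambda+\mu_j$.

Let $\rho_j(\xi)$ be the rate at which late flow enters $e_{2,j}$ at time $2\Lambda+\xi$. It vanishes for $\xi<0$. By (i), conservation of the late flow at $v_2$ and $v_3$ gives, for $0\le\xi<\Lambda$,

$$\sum_j\rho_j(\xi)=|\{j\mid\lambda_j\le\xi\}|,\qquad\sum_j\rho_j(\xi-\sigma_j)=|\{j\mid\mu_j\le\xi\}| .$$

Subtract the second equation from the first. On the left, the interval tracks cancel because their $\sigma_j$ is zero. On the right, the shift tracks contribute nothing for $\xi<4M$. We obtain

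$$\sum_{a\in A}\rho_a(\xi)-\sum_{a\in A}\rho_a(\xi-a)=\chi_X(\xi)-\chi_Y(\xi)\qquad\text{for }\xi<4M. \tag{6}$$

*Extracting the matching.* Every shift exceeds $2M$, so (6) implies

$$\sum_{a\in A}\rho_a(\xi)=\chi_X(\xi)\qquad\text{for }\xi<2M. \tag{7}$$

For $x\in X$ and $y\in Y$, define

$$z_{xy}:=\int_x^{x+1}\rho_{y-x}(\xi)\,d\xi\quad\text{if }y-x\in A,\qquad z_{xy}:=0\quad\text{otherwise}.$$

By (7), we have $\sum_yz_{xy}\le1$ for every $x\in X$.

Now let $y\in Y$ and $\xi\in[y,y+1)$. Equation (6) gives $\sum_a\rho_a(\xi-a)\ge1$. Since $\xi-a<2M$, equation (7) shows that only terms with $y-a\in X$ can be nonzero. Integrating over $\xi$ yields $\sum_xz_{xy}\ge1$.

As $|X|=|Y|$, all these inequalities are tight, and $z$ is doubly stochastic. By Birkhoff's theorem its support contains a perfect matching, which is the required bijection. $\square$

*Proof of Theorem 3.* The network is constructed in polynomial time. By Lemmas 5 and 6, the following statements are equivalent in either storage model: $\varphi$ exists; both demands can be satisfied; the maximum total value is at least $4W\Lambda$. The theorem follows from Lemma 4. $\square$

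### 5.3 Exponentially Many Changes of the Flow Rate

For uniform path-lengths, $O(n)$ changes of rate per arc suffice [10]. Our construction shows, without any complexity assumption, that no such bound holds for two commodities in series-parallel networks.

**Corollary 3.** *There is a fixed series-parallel digraph with six nodes and twenty unit-capacity arcs with the following property. For arbitrarily large $T$, it admits integral transit times at most $T$ and a feasible two-commodity instance in which every solution changes the rate of one commodity on one arc at least $T/40-2$ times. This holds with and without storage.*

*Proof.* For odd $M\ge3$, let $X$ and $Y$ be the sets of integers in $[0,M-1)$ and $[3M+1,4M)$, and let $A=\{3M,3M+2\}$. Then $W=4$ and $T=40M$.

The bipartite graph of admissible pairs consists of two paths. Its only fractional perfect matching assigns shift $3M+2$ to every even $x$ and shift $3M$ to every odd $x$. By Lemma 5, the instance is feasible.

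In every solution, the matrix $z$ from the proof of Lemma 6 equals this matching. By (7), the rate $\rho_{3M+2}$ therefore alternates between one and zero on the $M-1$ unit intervals of $[0,M-1)$. $\square$
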